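\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Jitter Limits of Dedicated Restricted Target Wake Time for Poisson Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricted Target Wake Time (R-TWT) gives a Wi-Fi flow periodic service periods (SPs) of its own. Its parameters can be selected to meet a target on jitter, i.e., on the standard deviation of the packet delay. The existing model assumes that a station transmits whenever it can. In this paper, we ask how low the jitter of a Poisson flow with intensity $\lambda$ can be if the station may hold packets back. For one-slot SPs with period $T<1/\lambda$ and no retransmissions, we prove that the infimum is exactly $T/(\sqrt{12}\,(1-\lambda T))$, which improves on greedy transmission by the factor $\sqrt{1+2\lambda T}$. An explicit policy approaches it, and the limiting centered delay is a sum of a size-biased Borel number of independent uniform variables. In the same setting, for in-order transmission near full load, an average delay of order $T/(1-\lambda T)^2$ is necessary and sufficient for a constant-factor gain. For any retry limit and any number of slots per SP, we give lower and upper bounds. They show that, at equal airtime, no policy beats greedy transmission in one-slot SPs by more than a factor $\sqrt3$.
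\end{abstract}

\section{Introduction}

Real-time applications (RTA), such as gaming, interactive audio and industrial control, need packet delays that are both short and steady. Wi-Fi~7 supports them with Restricted Target Wake Time (R-TWT). Under this mechanism, an access point (AP) reserves periodic service periods (SPs) for a station (STA), and other devices keep silent during them. A shorter period gives better Quality of Service (QoS), but leaves room for fewer flows.

Belogaev et al.~\cite{belogaev} quantify this trade-off for a Poisson flow with dedicated SPs. They compute the delay distribution and search for the agreement that admits the most flows under a target on a delay percentile, on the average delay, or on jitter. Their STA is \emph{greedy}: it uses every opportunity to send its oldest packet. For the first two targets, postponing a transmission cannot help. Jitter is different. A STA that holds its packets sees a burst building up behind them, and it can then send the head of the burst earlier than usual so that the tail is less late. Hence, the greedy model does not tell the AP how much airtime a jitter target really needs.

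Several lines of work come close to this question. The delay of greedy transmission in periodic slots is classical~\cite{lam}. Kingman~\cite{kingman} shows that service in arrival order minimizes the waiting time variance, but his server never idles on purpose. Jitter regulators~\cite{verma,mansour} do hold packets, and they are analyzed for worst-case measures of jitter. The value of seeing future arrivals is studied in~\cite{spencer} for admission control.

Mathematically, our question is about matching a Poisson process to a denser grid at minimum quadratic cost. Boniolo et al.~\cite{boniolo} solve this problem for equal densities and treat unequal densities numerically. Zhai et al.~\cite{zhai} give approximations for an unbalanced problem with linear cost. The clusters that we use are the blocks of isotonic regression~\cite{barlow}. They also occur in a one-dimensional gas of sticky gravitating particles, where Giraud~\cite{giraud} relates their sizes to additive coalescence and Vysotsky~\cite{vysotsky} finds their density. We therefore claim neither the clusters nor the Borel law of their sizes as new. Our main step is the exact law of the displacement of a packet inside its cluster. We obtain it by wrapping the cluster on a circle and applying the cycle lemma~\cite{spitzer}. On the circle, the quadratic cost is, up to scaling, Watson's statistic~\cite{watson}.

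We know of no earlier exact expression for the minimum jitter, or for the cost of the matching at unequal densities. In this paper, we derive it for one-slot SPs without retransmissions. For this case, we also give a policy that approaches the minimum, its limiting delay distribution, and the order of the delay that in-order policies must accept near full load. For longer SPs and for retransmissions, we prove lower and upper bounds.

Section~\ref{sec:system} states the problem. Section~\ref{sec:model} contains the results and their proofs. Section~\ref{sec:numerical} evaluates them for the scenario of~\cite{belogaev}, and Section~\ref{sec:conclusion} concludes.

\section{System model}
\label{sec:system}

We follow the system of~\cite{belogaev}. An agreement has period $T$, and each SP consists of $N$ slots of duration $S$, where $NS\le T$. A slot carries one transmission attempt. We write $\tau=T/N$, so the \emph{system capacity}, i.e., the number of flows that fit in the channel, is $C=\tau/S$. Slot $j\in\mathbb Z$ starts at
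\begin{equation}
\begin{aligned}
t_j&=\phi+j\tau+e_j,\\
e_j&=\bigl(N-1-(j\bmod N)\bigr)(\tau-S)\ge0 .
\end{aligned}
\end{equation}
The offset $\phi$ is uniform on $[0,T)$ and independent of the traffic and of the channel.

Packets form a Poisson flow with intensity $\lambda$ and wait in an unlimited buffer. We view the flow from a typical packet: the arrival times are $x_n$, $n\in\mathbb Z$, with $x_0=0$. Attempts fail independently with probability $p_{err}<1$. A packet leaves after its first success or after $R$ failures, and never otherwise. Let $B_n$ be the number of attempts of packet $n$, and let $m_k=\E[B_n^k]$. We assume that the load $\rho=\lambda\tau m_1$ is below one and put $\delta=1-\rho$.

At the start of each slot, a \emph{policy} either selects a queued packet or leaves the slot empty. It may use $\phi$, past arrivals, past outcomes and independent randomness. Let $s_{n,r}$ be the start of attempt $r$ of packet $n$. We consider policies in steady state: the waiting times $s_{n,r}-x_n$ are stationary in $n$, jointly with the inter-packet intervals and the outcomes.

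The \emph{delay} $D$ of a delivered packet runs from its arrival to the end of its successful attempt, and the \emph{jitter} is $\sigma=\sqrt{\Var D}$. Our problem is to find $\sigma_{\min}$, the infimum of $\sigma$ over all policies for a given agreement.

\section{Analytical model}
\label{sec:model}

\subsection{Notations}

\begin{table}[t]
\centering
\caption{Main variables.}
\label{tab:notation}
\begin{tabularx}{\columnwidth}{|l|X|}
\hline
$T$, $N$, $S$ & Period, slots per SP, slot duration\\
$\tau$ & Average distance between slots, $T/N$\\
$x_n$, $B_n$ & Arrival time and number of attempts of packet $n$\\
$m_k$ & $k$-th moment of $B_n$\\
$\rho$, $\delta$ & Load $\lambda\tau m_1$ and its complement $1-\rho$\\
$y_n$, $\xi_n$ & Planned position and shift $y_n-x_n$ of packet $n$\\
$K$ & Number of packets in the cluster of packet $0$\\
$U_1,U_2,\dots$ & Independent uniform variables on $(-\frac12,\frac12)$\\
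$h$, $\theta$ & Holding time and spacing of the holding policy\\
$\sigma_{gr}$, $\sigma_*$ & Greedy jitter~\eqref{eq:greedy} and lower bound~\eqref{eq:star}\\
\hline
\end{tabularx}
\end{table}

Table~\ref{tab:notation} collects the main variables. Whether and when an attempt takes place is independent of its own outcome. Every attempt therefore contributes to the delay distribution with the same weight $1-p_{err}$. After normalization, for any $f\ge0$,
\begin{equation}
\label{eq:attempt}
\E f(D)=\frac1{m_1}\,\E\sum_{r=1}^{B_0}f(s_{0,r}+S).
\end{equation}

Our benchmark is the greedy policy with one-slot SPs and period $\tau$. Let $w_n$ be the waiting time of packet $n$ in the M/G/1 queue with service times $\tau B_n$. Rounding up to a slot commutes with the recursion of this queue, so packet $n$ starts in the first slot after $x_n+w_n$. By~\eqref{eq:attempt}, $D-S$ is the sum of three independent terms: $w_0$, a rounding term uniform on $[0,\tau)$, and $(r-1)\tau$, where $r$ has probabilities $\Pr\{B_0\ge r\}/m_1$. The sum of the last two has density $\Pr\{\tau B_0>u\}/(\tau m_1)$, mean $\tau m_2/(2m_1)$ and variance $\tau^2\omega$, where
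\begin{equation}
\omega=\frac{m_3}{3m_1}-\frac{m_2^2}{4m_1^2}.
\end{equation}
By the Pollaczek--Khinchine formula~\cite{asmussen}, $w_0$ is a sum of independent terms with this same density, and their number is at least $k$ with probability $\rho^k$. Thus,
\begin{equation}
\label{eq:greedy}
\sigma_{gr}^2=\tau^2\left[\frac{\omega}{\delta}+\frac{\rho\, m_2^2}{4m_1^2\delta^2}\right].
\end{equation}
If all service times equal $\theta<1/\lambda$, each term is at most $\theta$. This gives a bound that we use twice:
\begin{equation}
\label{eq:md1}
\Pr\{w_0>u\}\le e^{-(1-\lambda\theta)u/\theta}.
\end{equation}

\subsection{Clusters}

We first build an ideal plan, in which packet $i$ occupies a time interval of length $\tau B_i$ close to $x_i$. This plan ignores causality.

Consider a finite group $G$ of packets, numbered $1,\dots,k$ in arrival order. Put $M=\sum_iB_i$ and $\bar x=\sum_iB_ix_i/M$. Let $I(G)$ be the open interval of length $\tau M$ centered at $\bar x$. We cut it into consecutive pieces $I_1,\dots,I_k$ of lengths $\tau B_1,\dots,\tau B_k$. Let $y_i$ be the midpoint of $I_i$. The \emph{shift} $\xi_i=y_i-x_i$ equals
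\begin{equation}
\label{eq:shift}
\xi_i=\sum_{j\ne i}B_j\left[\frac{x_j-x_i}{M}-\frac\tau2\operatorname{sgn}(x_j-x_i)\right],
\end{equation}
and $\sum_iB_i\xi_i=0$. We call $G$ \emph{tight} if
\begin{equation}
\label{eq:tight}
\sum_{i\le l}B_i\xi_i<0,\qquad 1\le l<k .
\end{equation}
In a tight group $\xi_1\le0\le\xi_k$, so all its arrivals lie in $[y_1,y_k]\subset I(G)$. A \emph{cluster partition} is a partition of the packets into tight groups, called \emph{clusters}, with disjoint intervals $I(G)$.

\begin{lemma}
\label{lem:partition}
With probability one, the flow has exactly one cluster partition.
\end{lemma}

\begin{IEEEproof}
Define $c_0=0$, $c_{i+1}-c_i=(B_i+B_{i+1})/2$ and $z_i=x_i-\tau c_i$. Take points $P_l$ in the plane with $P_l-P_{l-1}=(B_l,B_lz_l)$. For a run of consecutive packets $l+1,\dots,l'$, let $\bar z$ be the slope of the chord $P_lP_{l'}$. For this group,
\begin{equation}
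\label{eq:chord}
y_i=\bar z+\tau c_i,\qquad \xi_i=\bar z-z_i .
\end{equation}
Hence, a run is tight if and only if its intermediate points lie strictly above its chord. Its interval lies to the left of the interval of the next run if and only if the slope does not decrease.

Clusters are runs, because they lie inside their disjoint intervals. So cluster partitions correspond to convex polygonal lines that join some of the points $P_l$ and pass strictly below all the others. Such a line must be the greatest convex minorant of the points, divided at all its contact points. This proves uniqueness.

By the law of large numbers, $z_i/i\to\delta/\lambda>0$ as $i\to\pm\infty$. Every slope then has a supporting line, and the contact points are unbounded in both directions. This proves existence.
\end{IEEEproof}

\begin{lemma}
\label{lem:void}
For the time-stationary Poisson flow, a fixed interval $(a,b)$ meets no cluster interval with probability $\delta e^{-\lambda(b-a)}$.
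\end{lemma}

\begin{IEEEproof}
By uniqueness, this event occurs if and only if the following conditions hold.
\begin{enumerate}
\item No packet arrives in $(a,b)$.
\item The packets before $a$ have a cluster partition with all intervals in $(-\infty,a)$.
\item The packets after $b$ have a cluster partition with all intervals in $(b,\infty)$.
\end{enumerate}
The conditions are independent, and the probabilities of the last two do not depend on $a$ and $b$. For $a=b$, these two say together that the point $a$ is not covered. The pieces $I_i$ are disjoint, have intensity $\lambda$ and have mean length $\tau m_1$. So a fixed point is covered with probability $\rho$, and the product of the two probabilities is $\delta$.
\end{IEEEproof}

The next lemma describes the inside of a cluster. We write $\{u\}$ for the fractional part of $u$.

\begin{lemma}
\label{lem:circle}
Fix $B_0,\dots,B_{k-1}$ and let $L=\tau\sum_jB_j$. Put $x_0=0$, and let $x_1,\dots,x_{k-1}$ be real numbers in any order. Up to null sets, the map $(x_j)\mapsto(\{x_j/L\})$ is a bijection from the tight configurations onto $[0,1)^{k-1}$. In particular, they have volume $L^{k-1}$. In each of them,
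\begin{equation}
\label{eq:saw}
\xi_0=\tau\sum_{j=1}^{k-1}B_j\left(\{x_j/L\}-\tfrac12\right).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix distinct nonzero fractional parts and consider the periodic flow with arrivals $x_j+L\mathbb Z$, $0\le j<k$. A tight configuration lies in an open interval of length $L$. It is therefore one of the $k$ runs of $k$ consecutive packets of this flow that contain the packet at time $0$.

Number the periodic flow in arrival order. The sequence $z_i$ has period $k$, so all these runs have the same $\bar z$. The partial sums of $B_i(\bar z-z_i)$ then also have period $k$. By~\eqref{eq:tight} and~\eqref{eq:chord}, the run that starts at $l+1$ is tight if and only if $l$ is the strict maximizer of these sums over a period. Ties occur only on finitely many hyperplanes. Outside them, exactly one run is tight.

Finally, $|x_j|<L$ implies $x_j/L-\frac12\operatorname{sgn}x_j=\{x_j/L\}-\frac12$. Hence,~\eqref{eq:saw} follows from~\eqref{eq:shift}.
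\end{IEEEproof}

\begin{theorem}
\label{th:law}
List the cluster of packet $0$ with that packet first and the others in random order. The probability that it has $k$ packets, with $b_0,\dots,b_{k-1}$ attempts, is
\begin{equation}
\label{eq:law}
\delta\,e^{-\lambda L}\frac{(\lambda L)^{k-1}}{(k-1)!}\prod_{j=0}^{k-1}\Pr\{B_0=b_j\},
\end{equation}
where $L=\tau\sum_jb_j$. Given this event, $\xi_0$ is distributed as $\tau\sum_{j=1}^{k-1}b_jU_j$.
\end{theorem}

\begin{IEEEproof}
The packets other than $0$ form a time-stationary Poisson flow with independent marks $B_n$. We use the multivariate Mecke formula~\cite[Ch.~4]{last}. It expresses an expected sum over sets of $k-1$ points as an integral against $\lambda^{k-1}dx_1\cdots dx_{k-1}/(k-1)!$, in which the remaining points are an independent copy of the flow.

By uniqueness, a group $G$ is a cluster if and only if it is tight and the remaining packets have a cluster partition that avoids $I(G)$. By Lemma~\ref{lem:void}, the second condition has probability $\delta e^{-\lambda L}$, whatever the positions $x_j$ are. The positions are therefore uniform on the tight configurations. By Lemma~\ref{lem:circle}, these have volume $L^{k-1}$, which gives~\eqref{eq:law}, and the fractional parts in~\eqref{eq:saw} are independent and uniform.
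\end{IEEEproof}

For $R=1$, formula~\eqref{eq:law} is the size-biased Borel distribution
\begin{equation}
\label{eq:borel}
\Pr\{K=k\}=(1-\rho)\,e^{-\rho k}\frac{(\rho k)^{k-1}}{(k-1)!},\quad k\ge1 .
\end{equation}

\subsection{Lower bound on jitter}

Define the mean squared displacement of the ideal plan as
\begin{equation*}
\sigma_*^2=\frac1{\tau m_1}\,\E\int_{I_0}u^2\,du
=\frac1{m_1}\E\left[B_0\Bigl(\xi_0^2+\frac{\tau^2B_0^2}{12}\Bigr)\right].
\end{equation*}
By Theorem~\ref{th:law}, it equals $\frac{\tau^2}{12m_1}\E[B_0\sum_jB_j^2]$, where the sum is over the cluster of packet $0$.

To compute this moment, consider a busy period of the M/G/1 queue with service times $\tau B_n$. By the ballot theorem~\cite{takacs}, it serves $k$ packets with $b_0,\dots,b_{k-1}$ attempts, listed in random order, with probability $e^{-\lambda L}\frac{(\lambda L)^{k-1}}{k!}\prod_j\Pr\{B_0=b_j\}$. This is~\eqref{eq:law} divided by $\delta k$. Let $X=\sum B_j$ and $Y=\sum B_j^2$ over the busy period. By symmetry in the $b_j$,
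\begin{equation*}
\textstyle\E\bigl[B_0\sum_jB_j^2\bigr]=\delta\,\E[XY].
\end{equation*}
A first packet with $B$ attempts generates a Poisson number of independent busy periods, with mean $\lambda\tau B$. Hence $\E X=m_1/\delta$, $\E Y=m_2/\delta$, and
\begin{equation*}
\E[XY]=\E\left[\frac B\delta\Bigl(B^2+\frac{\lambda\tau Bm_2}{\delta}\Bigr)\right]+\rho\,\E[XY].
\end{equation*}
These moments are finite, since $B\le R$ and $\rho<1$. Solving for $\E[XY]$, we obtain
\begin{equation}
\label{eq:star}
\sigma_*^2=\frac{\tau^2}{12}\left[\frac{m_3}{m_1\delta}+\frac{\rho\,m_2^2}{m_1^2\delta^2}\right].
\end{equation}
For $R=1$, this computation reads $\E K=\delta^{-2}$ and $\sigma_*=\tau/(\sqrt{12}\,\delta)$.

\begin{theorem}
\label{th:lower}
For all $N$, $R$ and $p_{err}$ with $\rho<1$, every policy has jitter
\begin{equation}
\sigma\ge\sigma_*\ge\sigma_{gr}/\sqrt3 .
\end{equation}
\end{theorem}

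\begin{IEEEproof}
Assume $\sigma<\infty$ and let $d=\E D-S$. Condition on all arrivals and outcomes, but not on $\phi$. Let $\nu_i$ be the conditional mean of the counting measure of the points $s_{i,r}-d$, $1\le r\le B_i$. It has mass $B_i$. Attempts use distinct slots and $\phi$ is uniform, so $\sum_i\nu_i$ has density at most $1/\tau$.

Fix a cluster $G$. Define a continuous function $g$ that vanishes at the left end of $I(G)$ and satisfies $g'(u)=-2(u-x_i)$ on $I_i$. At the right end of $I_l$ it equals $-2\tau\sum_{i\le l}B_i\xi_i$. This value is nonnegative by~\eqref{eq:tight}, and it is zero for the last piece. Since $g$ is concave on each piece, $g\ge0$. Set $g=0$ outside $I(G)$.

The function $(u-x_i)^2+g(u)$ has derivative $2(x_j-x_i)$ on $I_j$ and $2(u-x_i)$ outside $I(G)$. As $x_i\in I(G)$, it takes its minimum value $\alpha_i$ everywhere on $I_i$. Therefore,
\begin{align*}
\sum_{i\in G}\int(u-x_i)^2\nu_i(du)&\ge\sum_{i\in G}B_i\alpha_i-\frac1\tau\int g(u)\,du\\
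&=\frac1\tau\sum_{i\in G}\int_{I_i}(u-x_i)^2\,du .
\end{align*}
Sum over the clusters contained in $\{1,\dots,n\}$, take expectations and divide by $n$. By~\eqref{eq:attempt}, the left side is at most $m_1\sigma^2$. The right side tends to $m_1\sigma_*^2$, because clusters are finite. This proves the first inequality.

By~\eqref{eq:greedy} and~\eqref{eq:star}, the second inequality is equivalent to $m_1m_3\le3m_2^2$. We have $\Pr\{B>u\}=p_{err}^{\lfloor u\rfloor}$ for $0\le u<R$, and zero for larger $u$. So $\Pr\{B>u+u'\}\le\Pr\{B>u\}\Pr\{B>u'\}$. Multiplying by $u$ and integrating over $u,u'>0$ gives $m_3\le3m_1m_2$. It remains to use $m_1^2\le m_2$.
\end{IEEEproof}

The comparison inside a cluster holds for any constant $d$ and does not use causality. For $R=N=1$, sending each $x_i$ to the grid point in $I_i$ attains it. Hence, among stationary matchings of a Poisson process into an independent, uniformly shifted grid of step $\tau<1/\lambda$, the minimum mean squared displacement is $\tau^2/(12(1-\lambda\tau)^2)$.

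\subsection{Holding policy and packet delay distribution}

We now imitate the ideal plan with a lag $h>0$. The policy also has a spacing $\theta$. We take $\theta=\tau$ if $R=1$, and any $\theta\in(\tau m_1,1/\lambda)$ otherwise. The \emph{holding policy} has three steps.

\begin{enumerate}
\item \emph{Release.} Suppose that packet $i$ and some of its queued successors were sent from now on at spacing $\theta$. Packet $i$ is released as soon as their average waiting time would be at least $h$. This happens at time
\begin{equation*}
a_i=\min_{k\ge i}\max(x_k,\;h+A_{i,k}),
\end{equation*}
where $A_{i,k}$ is the average of $x_l-(l-i)\theta$ over $i\le l\le k$. Note that $x_i\le a_i\le x_i+h$.
\item \emph{Spacing.} The STA computes
\begin{align*}
v_n&=\max_{i\le n}\bigl(a_i+(n-i)\theta\bigr),\\
W_{n+1}&=\max(0,\;W_n+\tau B_n-\theta).
\end{align*}
The stationary sequence $W_n$ accounts for retransmissions. For $R=1$, we set $W_n=0$.
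\item \emph{Transmission.} Packet $n$ uses consecutive slots, starting from $j_n=\lceil(v_n+W_n-\phi)/\tau\rceil$.
\end{enumerate}
Since $v_{n+1}+W_{n+1}\ge v_n+W_n+\tau B_n$, we have $j_{n+1}\ge j_n+B_n$, so no slot is used twice. The time $a_n\le t_{j_n}$ is recognized when it occurs, and $W_n$ is known once packet $n-1$ has left. So the policy is causal.

In the next lemma, $y_i$, $\xi_i$, $z_i$ and $K$ refer to the clusters built with all $B_i=1$ and with $\theta$ in place of $\tau$. We write $\delta_\theta=1-\lambda\theta$ and $H=h\delta_\theta^2/\theta$. The letter $c$ denotes absolute constants, and $\|\cdot\|_q$ is the $L^q$ norm.

\begin{lemma}
\label{lem:lag}
The error $\Delta=v_0-h-\xi_0$ is nonnegative, and $\|\Delta\|_2\le c\,(\theta/\delta_\theta)H^{-1/4}$.
\end{lemma}

\begin{IEEEproof}
Here $z_l=x_l-l\theta$, $y_0=\xi_0$, and $A_{i,k}-i\theta$ is the slope of the chord $P_{i-1}P_k$. Let $i$ be the first packet in the cluster of $0$. By convexity of the minorant, $A_{i,k}\ge y_i$ for all $k\ge i$. So $a_i\ge h+y_i$ and $v_0\ge h+y_i-i\theta=h+\xi_0$.

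Let $w_n=\max_{i\le n}(z_i-z_n)$ be the M/D/1 waiting time. From $a_i\le x_i+h$ we get
\begin{equation}
\label{eq:sandwich}
0\le\Delta\le w_0-\xi_0 .
\end{equation}
By Theorem~\ref{th:law}, $\xi_0$ is symmetric. Since $\xi_0\le w_0$, it follows that $\E\xi_0^4\le2\E w_0^4$. By~\eqref{eq:md1}, both $\|w_0\|_4$ and $\|\xi_0\|_4$ are at most $c\theta/\delta_\theta$.

Let $m=\lceil h/\theta\rceil$, and call a cluster long if it has more than $m$ packets. Suppose that packet $i\le0$ lies in a cluster that is not long and ends with packet $k$. Then $x_k\le y_k\le y_i+h$, and $A_{i,k}\le y_i$ by tightness. Hence,
\begin{equation*}
a_i-i\theta\le h+y_i-i\theta\le h+\xi_0 ,
\end{equation*}
so this packet cannot make $\Delta$ positive. Thus $\Delta>0$ requires one of two events.
\begin{enumerate}
\item A long cluster meets $\{-m,\dots,0\}$. It then contains $-m$ or $0$. This has probability at most $2\E K/m\le2/H$.
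\item Some $i\le-m$ has $z_i>\xi_0$, that is, $w_{-m}-\xi_0>z_0-z_{-m}$. The right side has mean $m\delta_\theta/\lambda$ and standard deviation $\sqrt m/\lambda$. The left side has $L^2$ norm at most $c/(\lambda\delta_\theta)$. By Chebyshev's inequality, the probability is at most $(c/H+H^{-1/2})^2$.
\end{enumerate}
So $\Pr\{\Delta>0\}\le c/H$, a bound that is trivial for $H<1$. By~\eqref{eq:sandwich} and the Cauchy--Schwarz inequality, $\|\Delta\|_2\le\|w_0-\xi_0\|_4\Pr\{\Delta>0\}^{1/4}$.
\end{IEEEproof}

\begin{theorem}
\label{th:main}
Let $R=N=1$ and $\rho=\lambda T<1$. Then
\begin{equation}
\label{eq:main}
\sigma_{\min}=\frac{T}{\sqrt{12}\,(1-\rho)}=\frac{\sigma_{gr}}{\sqrt{1+2\rho}} .
\end{equation}
The holding policy has jitter at most $(1+cH^{-1/4})\sigma_{\min}$, where $H=h(1-\rho)^2/T$. Its average delay exceeds the greedy one by at most $h$. As $h\to\infty$,
\begin{equation}
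\label{eq:limit}
D-h-S-T/2\ \to\ T(U_1+\dots+U_K)
\end{equation}
in distribution, where $K$ has law~\eqref{eq:borel} and is independent of the $U_j$.

For arbitrary $N$, $R$ and $p_{err}$ with $\rho<1$, and for any spacing $\theta$ allowed above,
\begin{equation}
\label{eq:upper}
\begin{aligned}
\sigma_{\min}^2\le{}&\frac{\theta^2}{12}\bigl(\delta_\theta^{-2}-1\bigr)+\Var W_0+\tau^2\omega\\
&+\frac{N^2-1}{12}(\tau-S)^2 .
\end{aligned}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Under the holding policy,
\begin{equation*}
s_{0,r}=v_0+W_0+\zeta+(r-1)\tau+e_{j_0+r-1},
\end{equation*}
where $\zeta=\phi+j_0\tau-v_0-W_0$. Given the arrivals and outcomes, $\zeta$ is uniform on $[0,\tau)$, and $j_0\bmod N$ is uniform and independent of $\zeta$. Further, $v_0$ depends only on the arrivals, and $W_0$ only on $B_n$ with $n<0$. Under the distribution~\eqref{eq:attempt}, the five terms are therefore independent, and
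\begin{equation*}
\sigma^2=\Var v_0+\Var W_0+\tau^2\omega+\frac{N^2-1}{12}(\tau-S)^2 .
\end{equation*}
By Lemma~\ref{lem:lag} and Theorem~\ref{th:law}, $\Var v_0$ tends to $\Var\xi_0=\theta^2(\E K-1)/12$ as $h\to\infty$. This proves~\eqref{eq:upper}.

For $R=N=1$, we have $\omega=1/12$, and the right side of~\eqref{eq:upper} equals $\sigma_*^2$. Theorem~\ref{th:lower} and~\eqref{eq:greedy} then give~\eqref{eq:main}. In this case, $D-h-S=(\xi_0+\zeta)+\Delta$. By Theorem~\ref{th:law}, $\xi_0+\zeta-T/2$ has the law on the right of~\eqref{eq:limit}, and its standard deviation is $\sigma_*$. Lemma~\ref{lem:lag} now gives the jitter bound and the limit. Finally,~\eqref{eq:sandwich} gives $v_0\le h+w_0$, which bounds the average delay.
\end{IEEEproof}

\subsection{Delay needed for a jitter gain}

Near full load, the greedy average delay is of order $T/\delta$, whereas Theorem~\ref{th:main} uses a holding time of order $T/\delta^2$. We show that the larger order cannot be avoided.

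\begin{theorem}
\label{th:price}
Let $R=N=1$ and fix $\alpha>0$. For each $\rho$, take a policy that transmits packets in arrival order and has $\E D\le\alpha T/(1-\rho)^2$. Then
\begin{equation}
\liminf_{\rho\to1}\ \sigma/\sigma_{gr}\ge1-2\sqrt\alpha .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Assume $\rho\ge1/2$ and $\sigma<\infty$. Write $s_n=s_{n,1}$ and $d=\E s_0$. Let $Q_n$ be the number of arrivals in $(x_n,s_n]$. We bound its variance from both sides.

Let $\Pi(u)$ count the arrivals in $(0,u]$, so that $Q_0=\Pi(s_0)$. For $0<\varepsilon\le1$,
\begin{equation*}
|\Pi(s_0)-\Pi(d)|\le(1+\varepsilon)\lambda|s_0-d|+\max(Z_+,Z_-),
\end{equation*}
where $Z_\pm$ are the suprema of $|\Pi(u)-\Pi(d)|-(1+\varepsilon)\lambda|u-d|$ on the two sides of $d$. Each is stochastically at most the waiting time of an M/D/1 queue with unit service time and load $1/(1+\varepsilon)$. By~\eqref{eq:md1}, $\E Z_\pm^2\le8/\varepsilon^2$. Since $\Var\Pi(d)=\lambda d$,
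\begin{equation}
\label{eq:qup}
\sqrt{\Var Q_0}\le\sqrt{\lambda d}+(1+\varepsilon)\lambda\sigma+4/\varepsilon .
\end{equation}

Now let $\eta+1$ be the number of arrivals in $(s_0,s_0+T]$. By causality, it is Poisson with mean $\rho$ and independent of $Q_0$. Hence $\E\eta=-\delta$, $\E\eta^2=\rho+\delta^2$ and $\E\eta^3=\rho-3\rho\delta-\delta^3$. Since $s_1\ge s_0+T$, we have $Q_1\ge Q_0+\eta$. Put $\mu=\rho/(2\delta)$ and $V_n=Q_n-\E Q_0+\mu$. Then
\begin{equation*}
V_1^3-V_0^3\ge3V_0^2\eta+3V_0\eta^2+\eta^3 .
\end{equation*}
The right side is integrable by~\eqref{eq:qup}. The variables $V_0$ and $V_1$ have the same law, so truncating their cubes and applying Fatou's lemma shows that the left side has mean at most zero. Thus,
\begin{equation*}
3\delta(\Var Q_0+\mu^2)\ge3\mu\,\E\eta^2+\E\eta^3 .
\end{equation*}
For $\rho\ge1/2$, this yields
\begin{equation}
\label{eq:qlow}
\Var Q_0\ge\frac{\rho^2}{4\delta^2}+\frac{\rho}{3\delta}-\frac\rho2-\frac{\delta^2}3\ge\frac{\rho^2}{4\delta^2}.
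\end{equation}
Combine~\eqref{eq:qup} and~\eqref{eq:qlow}, take $\varepsilon=\sqrt\delta$ and multiply by $2\delta$. The claim follows, because $\lambda d\le\alpha/\delta^2$ and $2\delta\lambda\sigma_{gr}\to1$.
\end{IEEEproof}

\subsection{Model limitations}

The results should be applied with the following points in mind.
\begin{itemize}
\item The exact value of $\sigma_{\min}$ is proved for $R=N=1$. For $R=1$ and $N>1$, the bounds on $\sigma_{\min}^2$ differ by $(N^2-1)(\tau-S)^2/12$, which does not depend on the load. With retransmissions, we have only Theorem~\ref{th:lower} and~\eqref{eq:upper}.
\item Arrivals are Poisson and errors are independent. Attempts start at slot boundaries, as in the Markov chain of~\cite{belogaev}. For $N=1$, this is the only possible start.
\item As in~\cite{belogaev}, jitter is measured when a packet leaves the link. A receiver with timestamps and a playout buffer can smooth the flow further.
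\item Holding makes packets later. It is useful only if the targets on delay leave room for it.
\end{itemize}

\section{Numerical results}
\label{sec:numerical}

\subsection{Model validation}

All numbers in this section are evaluations of the formulas above, and no simulation is involved. Two checks are available for $R=1$. First, at light load, clusters of three or more packets can be neglected. Two packets at distance $u<\tau$ are each shifted by $(\tau-u)/2$. This adds $2\lambda\int_0^\tau(\tau-u)^2du/4=\rho\tau^2/6$ to the variance, which is the first-order term of~\eqref{eq:star}. Second,~\eqref{eq:borel} gives $\E[1/K]=1-\rho$ clusters per packet. With $\rho=t^2$, this is the density $1-t^2$ that~\cite{vysotsky} obtains for the sticky gas by another method.

\subsection{Performance evaluation}

\begin{table}[t]
\centering
\caption{Jitter and holding scale $T/\delta^2$ for $N=1$, in ms.}
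\label{tab:results}
\begin{tabular}{|c|ccc|cc|}
\hline
 & \multicolumn{3}{c|}{$R=1$} & \multicolumn{2}{c|}{$R=3$}\\
$T$ & $\sigma_{gr}$ & $\sigma_{\min}$ & $T/\delta^2$ & $\sigma_{gr}$ & $\sigma_*$\\
\hline
2 & 0.74 & 0.66 & 2.6 & 1.09 & 0.87\\
4 & 1.89 & 1.54 & 7.1 & 2.74 & 2.05\\
8 & 6.53 & 4.62 & 32 & 9.74 & 6.52\\
12 & 21.9 & 13.9 & 192 & 41.8 & 25.5\\
\hline
\end{tabular}
\end{table}

We use the scenario of~\cite{belogaev}: $1/\lambda=16$~ms, $S=0.1144$~ms and $p_{err}=0.1$. Table~\ref{tab:results} shows that the possible gain grows with the period, and that the holding scale grows much faster.

For $R=1$, the capacity under a jitter target $\sigma$ needs no search. By Theorems~\ref{th:lower} and~\ref{th:main}, its supremum over all agreements and policies is
\begin{equation}
C_{\max}=\frac1S\left(\lambda+\frac1{\sqrt{12}\,\sigma}\right)^{-1},
\end{equation}
provided that this value exceeds one. For a $3$~ms target, it equals $55.1$, while the greedy policy with one-slot SPs gives $46.8$. In general, suppose that this greedy policy meets the target with equality at load $\rho$, and put $q=\sqrt{1+2\rho}$. The ratio of the two capacities is then
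\begin{equation*}
\frac{q}{1-\rho+\rho q}=\frac{2q}{q^3-q^2-q+3}.
\end{equation*}
It is largest when $2q^3-q^2=3$, i.e., at $\rho\approx0.395$, where it is about $1.18$. So without retransmissions, holding adds at most about $18\%$ to the capacity.

For $R=3$, we have $m_1=1.11$, $m_2=1.35$ and $m_3=1.89$. To evaluate~\eqref{eq:upper} near full load, fix $\tau$ and take $\theta=\tau m_1(1+\delta/4)$. As $\delta\to0$, the variable $2(\theta-\tau m_1)W_0/(\tau^2\Var B_0)$ tends to a unit exponential, and Lundberg's inequality gives convergence of its moments~\cite{asmussen}. With $\gamma=\Var B_0/m_1^2\approx0.096$, we get
\begin{equation*}
\limsup_{\rho\to1}\frac{\sigma_{\min}}{\sigma_{gr}}\le\frac{2}{1+\gamma}\sqrt{\frac4{27}+4\gamma^2}<0.79 .
\end{equation*}
Together with Theorem~\ref{th:lower}, this places the best jitter reduction near full load between $21\%$ and $43\%$.

\subsection{Discussion and future research directions}

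Holding reveals future arrivals, but it does not reveal future channel errors. The ideal plan knows both, which is why we do not expect~\eqref{eq:star} to be attainable with retransmissions. The exact minimum in that case remains open. So does the exact trade-off between jitter and average delay, for which Theorems~\ref{th:main} and~\ref{th:price} give the scale near full load.

\section{Conclusion}
\label{sec:conclusion}

We have studied the lowest jitter that a dedicated R-TWT agreement can offer to a Poisson flow. For one-slot SPs without retransmissions, the infimum is $T/(\sqrt{12}\,(1-\lambda T))$. A causal holding policy approaches it, and its limiting delay distribution is explicit. In this setting, near full load, an in-order policy gains a constant factor only if its average delay is at least of order $T/(1-\lambda T)^2$. For any retry limit, greedy transmission in one-slot SPs stays within a factor $\sqrt3$ of every policy and every slotted agreement that uses the same airtime.

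\end{document}
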